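\documentclass[aps,pra,onecolumn,10pt]{revtex4-2}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\begin{document}

\title{Zero-Error Dense Coding with Bright Light\\ in a Fixed Number of Linear Optical Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many exactly orthogonal states a sender can produce from one shared entangled
state using beam splitters and phase shifters. The sender has $M_A$ modes and the receiver
$M_B$, both fixed while the photon number grows. The channel is noiseless, and the shared
state and the measurement are unrestricted. If $M_A,M_B\ge2$ and the mean number of
transmitted photons is limited to $\bar n$, the answer is $\bar n^{2M_A-1+o(1)}$. One signal
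thus attains the entanglement-assisted capacity to leading order with no error, although
encodings that form a group cannot beat the unassisted order $\bar n^{M_A}$. The shared state
contains a rare component with polynomially more photons. If instead the total photon number
is $N$, two layers of phase shifters produce at least
$N^{M_A+\lfloor(\mu-1)/2\rfloor-o(1)}$ orthogonal states, where $\mu=\min(M_A,M_B)$. For odd
$\mu\ge3$ this keeps half of the gain due to entanglement. Finally, two-mode encodings of unit
determinant produce at most $O(N^{17/6})$ orthogonal states, although for $M_B\ge2$ their
encoding capacity corresponds to order $N^3$. The optimal exponent at fixed total photon
number remains open.
\end{abstract}

\maketitle

\section{Introduction}

The dense coding protocol of Bennett and Wiesner~\cite{BW} has two attractive features.
Entanglement doubles the information carried by the transmitted system, and the encoded states
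are orthogonal, so that one measurement on one signal reveals the message with certainty.
Whether both features survive when the sender has only passive linear optics is not obvious.
An interferometer has a fixed number of parameters, while the space on which it acts grows
without limit as photons are added.

We work in the model of Smith, Uskov and Kaplan~\cite{SUK}. Alice and Bob share an $N$-photon
pure state $\ket\psi$ in $M_A+M_B$ modes. To send $x\in X$, Alice applies an interferometer
$U_x\in U(M_A)$ to her modes and passes them to Bob, who may perform any measurement. Write
$\hat U$ for the action of $U$ on Fock space, and $g(n,m)=\binom{n+m-1}{n}$ for the dimension
of the space of $n$ photons in $m$ modes. Reference~\cite{SUK} showed that the states
$\hat U_x\ket\psi$ span at most
\begin{equation}
d_S=\sum_{n=0}^N g(n,M_A)\min\{g(n,M_A),\,g(N-n,M_B)\}
\label{dS}
\end{equation}
dimensions. It found numerically that the entropy of their mixture, the encoding capacity,
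reaches $\log d_S$. This equality follows from Schur's lemma and is an instance of a general
fact about group encodings~\cite{BCMP,Korzekwa}. It also holds for $U_x\in SU(M_A)$ when
$M_A\ge2$, because different photon numbers carry inequivalent irreducible representations of
that group. For fixed mode numbers,
\begin{equation}
d_S=\Theta(N^{M_A+\mu-1}),\qquad \mu=\min(M_A,M_B).
\end{equation}
Without entanglement Alice's modes hold only $d_A=\binom{N+M_A}{M_A}=\Theta(N^{M_A})$
orthogonal states.

Orthogonality is a different matter. For $N=M_A=M_B=2$, Ref.~\cite{SUK} gives $8=d_S$ orthogonal
states, using interferometers of unit determinant. For $N=3$, $M_A=2$, $M_B=3$ its search found
only $13$, although $d_S=18$. Its authors concluded that larger devices will generally need
nonorthogonal signals, stored and decoded jointly in long blocks~\cite{Hausladen}.

General results on discriminating unitaries do not decide how much is lost by insisting on
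orthogonality. Two gates that differ by more than a phase can be distinguished perfectly given
enough uses~\cite{Acin}. Dimension bounds such as Eq.~(\ref{dS}) can be attained if
inconclusive outcomes are allowed, and such outcomes can be removed when the gates form a
suitable design~\cite{CDR}. Groups are the standard source of exact codes~\cite{BCMP,CDR}, but
we show in Sec.~II that they cannot improve on the order of $d_A$. We know of no earlier
construction that does so for fixed mode numbers, and of no upper bound of smaller order
than $d_S$.

Let $Z(N)$ be the largest number of mutually orthogonal states $\hat U_x\ket\psi$, over all
$N$-photon states and all interferometers. Let $\bar Z(\bar n)$ be the same maximum when $N$
is free but Alice's modes contain at most $\bar n$ photons on average. The mean number of
transmitted photons is the cost by which Ref.~\cite{SUK} measures bits per photon. We prove
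three results.

\begin{theorem}
Fix $M_A,M_B\ge2$. As $\bar n\to\infty$,
\begin{equation}
\log\bar Z(\bar n)=(2M_A-1+o(1))\log\bar n ,
\end{equation}
which is the encoding capacity under the same constraint to leading order. It is attained with
all $U_x\in SU(M_A)$ and $N\le\bar n^{C}$, where $C$ depends only on $M_A$.
\end{theorem}

\begin{theorem}
Fix $M_A,M_B\ge1$. As $N\to\infty$,
\begin{equation}
Z(N)\ge N^{M_A+\lfloor(\mu-1)/2\rfloor-o(1)} .
\end{equation}
In particular $Z(N)\ge(d_Ad_S)^{1/2-o(1)}$ when $\mu$ is odd.
\end{theorem}

\begin{theorem}
Let $M_A=2$, with $M_B$ arbitrary and $N\ge1$. If the $N$-photon states $\hat U_x\ket\psi$ are
orthogonal and all $U_x\in SU(2)$, then $|X|\le CN^{17/6}$ for an absolute constant $C$. If
the $U_x$ have $J$ different determinants, then $|X|\le CJN^{17/6}$.
\end{theorem}

With three modes on each side, for example, Theorem~2 gives $N^{4-o(1)}$ orthogonal states,
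compared with order $N^3$ without entanglement and $d_S=\Theta(N^5)$. Theorem~3 shows that, for
unit determinant, the shortfall seen in Ref.~\cite{SUK} grows as a power of $N$.

All overlaps are determined by Alice's reduced state $\rho$:
\begin{equation}
\bra\psi\hat U_x^\dagger\hat U_y\ket\psi=f_\rho(U_x^\dagger U_y),\qquad
f_\rho(U)=\tr\rho\,\hat U .
\end{equation}
Erasing the coherences between photon numbers does not change $f_\rho$. By the Schmidt
decomposition, a block diagonal $\rho=\bigoplus_{n\le N}\rho_n$ is the reduced state of an
$N$-photon state exactly when
\begin{equation}
\operatorname{rank}\rho_n\le g(N-n,M_B)\quad\text{for all }n .
\label{rank}
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on
the mode numbers and on a fixed small $\delta>0$, but not on photon numbers. Matrix norms are
operator norms, and $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$.

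\section{Upper Bounds on the Number of Orthogonal States}

\subsection{Fixed mean photon number}

Let $p_n$ be the probability of $n$ photons in Alice's modes, with mean at most $\bar n$. The
$n$-photon components of all encoded states lie in one subspace of dimension at most
$g(n,M_A)^2\le(n+1)^{2M_A-2}$. A distribution on the nonnegative integers with mean at most
$\bar n$ has entropy $H(p)\le\log[e(\bar n+1)]$. Any mixture of encoded states therefore has
entropy at most
\begin{equation}
H(p)+2\sum_np_n\log g(n,M_A)\le(2M_A-1)\log(\bar n+1)+\log e .
\label{meanbound}
\end{equation}
The uniform mixture of $|X|$ orthogonal states has entropy $\log|X|$. This gives the upper
bound in Theorem~1.

\subsection{Encodings that form a group}

Commuting interferometers are phase shifts in a common basis of modes. Write
$\ket\psi=\sum_s\sqrt{p_s}\ket s\ket{\phi_s}$ in the corresponding Fock basis. Encoding
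changes only the phases of the terms. An orthogonal code of this kind has at most $d_A$
elements, and also at most $2^{H(p)}\le[e(\bar n+1)]^{M_A}$ elements.

By Jordan's theorem~\cite{Collins}, every finite subgroup of $U(M_A)$ has an abelian subgroup
whose index is bounded in terms of $M_A$ alone. An orthogonal code whose interferometers form a
group therefore has $O(N^{M_A})$ elements, and $O(\bar n^{M_A})$ elements when $\bar n\ge1$.
The codes of Theorems~1 and~2 have to be built differently.

\subsection{Two modes: proof of Theorem 3}

The quotients $U_x^\dagger U_y$ must lie on a surface of degree $N$. We show that the quotients
of a large set are too evenly spread for this. A similar comparison is used for orthogonal
exponentials in Ref.~\cite{IKP}. The spreading comes from Gowers' observation that
representations of large dimension force convolutions to be smooth~\cite{Gowers}.

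Identify $SU(2)$ with the unit sphere in $\R^4$, with distance $\|U-U'\|$ and normalized Haar
measure. Let $K=|X|\ge2$. On at most $N$ photons we have $\|\hat U-\hat U'\|\le N\|U-U'\|$, so
the $U_x$ are at least $1/N$ apart.

The function $f=\operatorname{Re}f_\rho$ is a polynomial of degree at most $N$, with $f(I)=1$
and $f(U_x^\dagger U_y)=0$ for $x\ne y$. The even polynomial $f(U)f(-U)$ is not identically
zero on the sphere, and agrees there with a homogeneous polynomial of degree $2N$. Theorem~1.2
of Ref.~\cite{BCL} implies that the $t$-neighborhood of the zeros on this sphere of a nonzero
homogeneous polynomial of degree $d$ has measure at most $Cdt$.

Choose an integer $k_1$ with $N^{1/6}\le2^{k_1}<2N^{1/6}$, and put $r_k=2^{k-k_1}/(4N)$ for
$0\le k\le k_1$. Let $E$ be the $2r_0$-neighborhood of the zeros of $f$. Its measure is
\begin{equation}
|E|\le CNr_0\le CN^{-1/6}.
\end{equation}
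Let $B_r$ be the uniform probability density on the ball of radius $r$ about $I$. Convolve the
uniform distribution on the $U_x$ successively with $B_{r_0},\dots,B_{r_k}$, and call the
result $\varphi_k$. Let $\nu_k$ be the density of $A^\dagger A'$ for independent $A,A'$ with
density $\varphi_k$.

The $B_r$ are class functions, so the order of the convolutions is immaterial. Convolution with
a probability density does not increase the $L^2$ norm, and the balls of radius $r_k$ about the
$U_x$ are disjoint. Hence
\begin{equation}
\|\varphi_k\|_2^2\le\frac{C}{Kr_k^3}.
\end{equation}
At the finest and coarsest scales this gives
\begin{equation}
\int_E\nu_0\ge1-\frac1K\ge\frac12,\qquad
\int_E\nu_{k_1}\le|E|\,\|\varphi_{k_1}\|_2^2\le\frac{CN^{17/6}}K .
\label{ends}
\end{equation}

To compare neighboring scales, let $\pi_d$ be the irreducible representation of dimension $d$
and write $\widetilde\varphi(d)=\int\varphi(U)\pi_d(U)\,dU$. Plancherel's formula
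$\|\varphi\|_2^2=\sum_dd\,\|\widetilde\varphi(d)\|_{\rm HS}^2$ shows that the indicator function
of $E$ satisfies $\|\widetilde{1_E}(d)\|\le\sqrt{|E|/d}$.

Also $\widetilde{B_r}(d)=b_r(d)I$ for a real number with $|b_r(d)|\le1$ and $1-b_r(d)\le dr$.
Thus $1-b_r(d)^2\le\min(1,2dr)\le\sqrt{2dr}$. Since
$\widetilde{\nu_k}=\widetilde{\varphi_k}^{\,\dagger}\widetilde{\varphi_k}$,
\begin{equation}
\Big|\int_E(\nu_k-\nu_{k+1})\Big|
\le\sum_dd\,\big[1-b_{r_{k+1}}(d)^2\big]\,\|\widetilde{\varphi_k}(d)\|_{\rm HS}^2\sqrt{\frac{|E|}d}
\le\frac{C|E|^{1/2}}{Kr_k^{5/2}} .
\end{equation}
The sum over $k$ is at most $CN^{-1/12}N^{35/12}/K=CN^{17/6}/K$. Together with
Eq.~(\ref{ends}) this gives $K\le CN^{17/6}$.

Multiplying all $U_x$ by one phase does not change their quotients. The bound therefore applies
to each set of codewords with a common determinant, which proves Theorem~3.

\section{From Nearly Orthogonal to Orthogonal States}

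Both constructions use two tools. The first supplies states with very small overlaps, and the
second removes the overlaps exactly.

Consider $m$ modes, a vector $z\in\C^m$ with $|z|\le3/2$, and a radius $R\le1/2$. Let $\chi$ be
the translate to $z$ of a fixed smooth probability density that is positive exactly on the
open ball of radius $R$ about the origin. Mix the coherent states of amplitude $\sqrt n\,w$ with
weight $\chi(w)$, and project onto at most $8n$ photons. Call the resulting positive operator
$\sigma(n,z)$. The mean photon number of each coherent state is at most $4n$, so the projection
removes weight at most $e^{-n}$. Therefore
\begin{equation}
|\tr\sigma(n,z)\hat U-\Phi(U)|\le e^{-n},\qquad
\Phi(U)=\int\chi(w)\,e^{n\langle w,(U-I)w\rangle}\,dw .
\label{Phi}
\end{equation}

\begin{lemma}
If $U\ne I$ and $|(U-I)z|\ge2R\|U-I\|$, then for every $k\ge0$
\begin{equation}
|\Phi(U)|\le C_{k,R}\,\big(n|(U-I)z|\big)^{-k}.
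\end{equation}
\end{lemma}

\begin{proof}
Let $e$ be the unit vector along $(U-I)z$, and let
$D=\sum_j\bar e_j\,\partial/\partial\bar w_j$. Applying $D$ multiplies the exponential in
Eq.~(\ref{Phi}) by $n\ell(w)$, where $\ell(w)=\langle e,(U-I)w\rangle$. We have $D\ell=0$, and
$|\ell|\ge|(U-I)z|/2$ on the support of $\chi$. Integrating by parts $k$ times replaces $\chi$
by $(n\ell)^{-k}(-D)^k\chi$. The exponential has modulus at most one.
\end{proof}

The next lemma is a quantitative use of the known duality between perfect discrimination and
positive operators in a linear span~\cite{DGLL}.

\begin{lemma}
Let $T_a$ be $s$ operators of norm at most one on a finite-dimensional space, with an involution
$a\mapsto\bar a$ of the indices such that $T_{\bar a}=T_a^\dagger$. Suppose that for each $a$
there are $\sigma_a\ge0$ with $\tr\sigma_a\le1$ and a unitary $V_a$ such that
\begin{equation}
|\tr\sigma_aT_{a'}|\le\eta\ \ (\text{all }a'),\qquad
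|\tr\sigma_aV_aT_{a'}|\le\eta\ \ (a'\ne a),\qquad
|\tr\sigma_aV_aT_a|\ge\kappa ,
\label{tests}
\end{equation}
where $\kappa>4s\sqrt\eta$. Then for any numbers $b_a$ with $b_{\bar a}=\overline{b_a}$ and
$|b_a|\le\eta$ there is a density operator $\rho$ with $\tr\rho T_a=b_a$ for all $a$.
\end{lemma}

\begin{proof}
The attainable vectors $(\tr\rho T_a)_a$ form a compact convex set. If $(b_a)$ lies outside it,
a separating hyperplane gives coefficients with $c_{\bar a}=\overline{c_a}$ such that
\begin{equation}
A=\sum_ac_a(T_a-b_aI)>0 .
\end{equation}
Normalize so that $\max|c_a|=1$, and take an index $a$ attaining the maximum. The hypotheses
force $\eta<1$. They give $\|A\|\le2s$, $\tr\sigma_aA\le2s\eta$ and
$|\tr\sigma_aV_aA|\ge\kappa-2s\eta$. By the Cauchy--Schwarz inequality,
\begin{equation}
|\tr\sigma_aV_aA|^2\le\tr(\sigma_aV_aAV_a^\dagger)\,\tr(\sigma_aA)\le4s^2\eta .
\end{equation}
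Hence $\kappa\le2s\eta+2s\sqrt\eta\le4s\sqrt\eta$, a contradiction.
\end{proof}

\section{Attaining the Capacity at Fixed Mean Photon Number}

We now prove the lower bound in Theorem~1. Put $m=M_A$ and $n=\lfloor\bar n/5\rfloor$, and fix
$0<\delta<1$. We first build a nearly orthogonal code. We then cancel its overlaps with a
component that is very bright and very unlikely.

Let $e_1,\dots,e_m$ be the mode basis. The traceless Hermitian matrices
\begin{equation}
A=ve_1^\dagger+e_1v^\dagger+t\,(e_1e_1^\dagger-e_2e_2^\dagger),\qquad v\perp e_1,\quad t\in\R,
\end{equation}
form a real space of dimension $2m-1$, on which $|Ae_1|\ge c\|A\|$. In this space take a grid of
matrices $A_x$ with spacing $n^{\delta-1}$ inside a ball of small fixed radius $\tau$. For large
$n$ it has between $cn^{(2m-1)(1-\delta)}$ and $n^{2m}$ points.

Set $U_x=e^{iA_x}W_x$, where $W_x\in SU(m)$ and $\|W_x-I\|\le n^{-2}$. For each ordered pair
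$a=(x,y)$ with $x\ne y$, put $G_a=U_x^\dagger U_y$. Then
\begin{equation}
G_a-I=i(A_y-A_x)+O(\tau\|A_y-A_x\|)+O(n^{-2}).
\end{equation}
For small $\tau$ and large $n$ it follows that $\|G_a-I\|\le1$ and
\begin{equation}
|(G_a-I)e_1|\ge c\|G_a-I\|,\qquad |(G_a-I)e_1|\ge cn^{\delta-1}.
\label{move}
\end{equation}
Let $\rho_0$ be $\sigma(n,e_1)$, normalized, with $R$ small. Its mean photon number is at most
$4n$. Lemma~1 gives, uniformly in $a$,
\begin{equation}
f_{\rho_0}(G_a)=O(n^{-\infty}).
\label{approx}
\end{equation}

The small perturbations $W_x$ serve to separate the quotients. We claim that they can be chosen
so that
\begin{equation}
|(G_a-G_{a'})e_1|\ge n^{-\gamma}\quad(a\ne a'),\qquad\gamma=2m^2+8m+1 .
\label{sep}
\end{equation}
If $a'$ is the reverse of $a$, the left side equals $|(G_a+I)(G_a-I)e_1|\ge|(G_a-I)e_1|$, and
Eq.~(\ref{move}) suffices.

Otherwise some symbol $x$ occurs exactly once in the two pairs. Draw the perturbations
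independently from Haar measure restricted to their ball, which has measure at least
$cn^{-2m^2}$, and condition on all but $W_x$. Failure of Eq.~(\ref{sep}) then requires $W_x$ or
$W_x^\dagger$ to carry a given unit vector to within $n^{-\gamma}$ of another. This has
probability at most $Cn^{2m^2-\gamma}$. A union bound over at most $n^{8m}$ cases proves the
claim.

Put $n'=n^{2\gamma+1}$ and $L=8n'$. We apply Lemma~2 on the space of at most $L$ photons, with
$T_a=\hat G_a$ and $V_a=\hat G_a^\dagger$. For every $\sigma_a$ we take the coherent state of
amplitude $\sqrt{n'}e_1$, projected onto that space.

Coherent states of amplitudes $\sqrt{n'}w$ and $\sqrt{n'}w'$ have overlap of modulus
$e^{-n'|w-w'|^2/2}$. By Eqs.~(\ref{move}) and~(\ref{sep}), the first two quantities in
Eq.~(\ref{tests}) are therefore at most $2e^{-n/2}$, while the third is at least $1/2$. Since
$s\le n^{4m}$, the hypotheses hold with $\kappa=1/2$ and $\eta=(9s)^{-2}$.

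By Eq.~(\ref{approx}), the numbers $b_a=-Lf_{\rho_0}(G_a)$ have modulus below $\eta$ for large
$n$. Lemma~2 provides a state $\rho_1$ with at most $L$ photons and $f_{\rho_1}(G_a)=b_a$. The
mixture
\begin{equation}
\rho=\frac{L\rho_0+\rho_1}{L+1}
\end{equation}
then has $f_\rho(G_a)=0$ for every $a$, and mean photon number at most $4n+1\le\bar n$.

Finally, erase the coherences between photon numbers and take $N=L+(L+1)^{m-1}$. For $k\le L$
and $M_B\ge2$ we have $g(N-k,M_B)\ge N-k+1\ge g(k,m)$, so Eq.~(\ref{rank}) holds. We have obtained
$cn^{(2m-1)(1-\delta)}$ orthogonal states. Since $\delta$ is arbitrary, this and
Eq.~(\ref{meanbound}) prove Theorem~1.

\section{An Encoding Protocol for Fixed Total Photon Number}

No brighter component is available when the total photon number is fixed. The overlaps must
then be cancelled within the space that carries the code, so the number of independent
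conditions has to be kept small. We achieve this with two layers of phase shifters and a state
that is invariant under the first layer.

Put $h=\lfloor(\mu-1)/2\rfloor$ and $m=2h+1$. We first assume $h\ge1$ and work on $m$ of Alice's
modes. Fix $0<\delta<1/2$.

\subsection{The two layers}

Label the modes by the $m$-th roots of unity $\omega$. The second layer applies the phases
$e^{i\xi}$, where $\xi\in\R^{2h}$ is identified with a real diagonal matrix whose entry at
$\omega=1$ is zero. Let $W\subset\C^m$ be spanned by the functions $1,\omega,\dots,\omega^h$, and
let $P_0$ project onto $W$.

We need an orthonormal basis $v_1,\dots,v_h$ of $W^\perp$ such that
\begin{equation}
P_0\,\xi v_k\ne0\qquad\text{for all }k\text{ and all }\xi\ne0 .
\label{generic}
\end{equation}
Almost every orthonormal basis will do. To see this, write $v\in W^\perp$ as
$\omega^{-h}p(\omega)$ with $\deg p\le h-1$, and put
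$p^*(\omega)=\omega^{h-1}\overline{p(1/\bar\omega)}$. For almost every $v$, the polynomial $p$
has degree $h-1$ and is coprime to $p^*$. Indeed, the product of the leading coefficient and the
resultant is a polynomial in the coefficients and their conjugates, and it is nonzero at
$p=\omega^{h-1}$. Such a $p$ has no zero on the unit circle.

Suppose that $\xi v=\omega^{-h}p_1(\omega)$ with $\deg p_1\le h-1$. The trigonometric polynomial
$\operatorname{Im}(p_1\bar p)$ has degree at most $h-1$ and vanishes at $2h+1$ points, so it
vanishes identically. Thus $p_1p^*=p_1^*p$, and $p_1$ is a constant multiple of $p$. This makes
$\xi$ constant and hence zero, as required.

With $P_k=v_kv_k^\dagger$ for $1\le k\le h$, the first layer is
\begin{equation}
u_\theta=e^{iH_\theta},\qquad H_\theta=\sum_{k=0}^h\theta_kP_k .
\end{equation}
It consists of phase shifters between a fixed interferometer and its inverse. We also write
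$u_\alpha$ for $\alpha\in[-\pi,\pi]^h$, with the convention $\alpha_0=0$.

The first layer takes its settings from the group $\Theta=(2\pi\mathbb Z/q)^{h+1}$ modulo $2\pi$,
where $q=\lfloor N^{1-\delta}\rfloor$. The second takes its settings from
\begin{equation}
\Xi=\Big\{\sum_{j=j_0}^{j_1}d_jb^{-j}:\ d_j\in\{0,1,\dots,b/4\}\Big\}^{2h}.
\end{equation}
Here $b\ge4^{1/\delta}$ is a fixed multiple of $4$, and $b^{j_1}\le N^{1-\delta}<b^{j_1+1}$. The
constant $j_0$ is so large that differences of elements of $\Xi$ have norm at most $\tau$, a
small constant chosen below. Alice's interferometers and their number are
\begin{equation}
U_{\xi,\theta}=e^{i\xi}u_\theta\quad(\xi\in\Xi,\ \theta\in\Theta),\qquad
|\Xi||\Theta|\ge cN^{(3h+1)(1-2\delta)} .
\label{code}
\end{equation}

The digits are restricted in order to leave gaps at every scale. The idea of exploiting such gaps
is borrowed from the fractal uncertainty principle~\cite{BD}, although we use none of its
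results. We have $\Xi-\Xi\subset\mathcal C^{2h}$, where
\begin{equation}
\mathcal C=\Big\{\sum_{j\ge1}d_jb^{-j}:\ d_j\in\mathbb Z,\ |d_j|\le b/4\Big\}.
\end{equation}
For every interval of length $\ell$ and every $0<t<1$,
\begin{equation}
\text{the fraction of the interval within $t\ell$ of $\mathcal C$ is at most }Ct^{\varsigma},
\qquad \varsigma=1-\frac{\log(b/2+1)}{\log b}>0 .
\label{porous}
\end{equation}
To check this, take the least $j\ge0$ with $b^{-j}\le\ell$. Partial sums of $j$ digits lie in
$b^{-j}\mathbb Z$, so only boundedly many of them lie within $2\ell$ of the interval. Each has
$(b/2+1)^k$ continuations by $k$ digits. When $b^{-k}\le t<b^{1-k}$, intervals of length $4t\ell$
about these continuations cover the set in question. Note that Eq.~(\ref{porous}) also holds for
every dilate of $\mathcal C$.

\subsection{Choosing a test amplitude}

For each difference $\xi$ we need an amplitude $z$ whose response to $\xi$ cannot be imitated by
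another difference $\xi'$, even with help from the first layer. For $\xi\neq0$ and the amplitudes
used below, imitation is possible only near $2^h-1$ other values of $\xi'$. We move those values
into the gaps of $\mathcal C^{2h}$.

\begin{lemma}
There is $c>0$ such that for every $\xi\in\mathcal C^{2h}$ some $z\in\C^m$ with $|z|\le3/2$ has
the following properties.

(i) $\langle z,[\xi,P_k]z\rangle=0$ for $1\le k\le h$.

(ii) $|(u_\theta-I)z|\ge c|\theta|$ for $\theta\in[-\pi,\pi]^{h+1}$.

(iii) For $\xi_*\in\{0,\xi\}$ and all $\xi'\in\mathcal C^{2h}$, $\alpha\in[-\pi,\pi]^h$,
$\theta\in\R^{h+1}$,
\begin{equation}
\big|(u_\alpha^\dagger\xi'u_\alpha-\xi_*+H_\theta)z\big|
\ge c\,\big(|\xi'-\xi_*|+|\xi_*||\alpha|\big).
\end{equation}
\end{lemma}

\begin{proof}
For $\xi=0$ we may use the vector constructed for any nonzero $\xi$. For $\xi\ne0$, divide
$\xi$, $\xi'$ and the $\theta$ in (iii) by $|\xi|$. Then $|\xi|=1$, and $\xi'$ ranges over
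$\mathcal C'^{\,2h}$ for a dilate $\mathcal C'$ of $\mathcal C$. We take
\begin{equation}
z=y+\epsilon x,\qquad y\in W,\quad|y|=1,\qquad
x=\sum_{k=1}^hx_kv_k,\quad x_k=r_ke^{i\beta_k},\quad r_k\in[1,2].
\end{equation}
Here $\epsilon$ is a small constant. The implied constants below are independent of $\epsilon$
and $\xi$. Property (ii) is immediate from this form.

\emph{Choice of $y$.} Let $Q$ project onto the orthogonal complement of $y$ in $W$, and define
$\mathcal L\xi''=Q\xi''y$. This is a real linear map between spaces of real dimension $2h$. When
$y$ is the constant function, it returns the Fourier coefficients of $\xi''$ of orders
$1,\dots,h$, and is invertible. Hence $\mathcal L^{-1}$ is uniformly bounded for $y$ in a fixed
neighborhood of that function.

By Eq.~(\ref{generic}), some $y$ in this neighborhood is neither orthogonal nor parallel to any
of the vectors $P_0\xi v_k$. By compactness of the sphere $|\xi|=1$, we can choose $y$ so that
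\begin{equation}
p_k=\langle v_k,\xi y\rangle,\qquad\gamma_k=\mathcal L^{-1}Q\xi v_k
\end{equation}
have magnitudes bounded above and below by constants. We adjust the phases of the $v_k$, which
does not affect the $P_k$, so that $p_k>0$.

\emph{Choice of $r$.} There is a constant $c_0>0$, independent of $\epsilon$, and a choice of
$r\in[1,2]^h$ such that
\begin{equation}
\operatorname{dist}\Big(\xi+2\epsilon\sum_{k\in S}r_k\gamma_k,\ \mathcal C'^{\,2h}\Big)\ge c_0\epsilon
\qquad\text{for all nonempty }S\subset\{1,\dots,h\}.
\label{gap}
\end{equation}
Indeed, fix $S$, an index $k\in S$, and a largest coordinate of $\gamma_k$. As $r_k$ runs through
$[1,2]$, that coordinate of the displayed point sweeps uniformly through an interval of length at
least $c\epsilon$. By Eq.~(\ref{porous}), a uniformly random $r$ violates the condition for $S$
with probability at most $Cc_0^{\varsigma}$. For small $c_0$ these probabilities sum to less
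than one.

\emph{Choice of $\beta$.} Choose $\beta$ to maximize
\begin{equation}
\langle z,\xi z\rangle=\langle y,\xi y\rangle+2\epsilon\sum_kr_kp_k\cos\beta_k+O(\epsilon^2).
\end{equation}
Vanishing of the derivatives is property (i). The derivative in $\beta_k$ is
$2\epsilon F_k(\beta)$, where
\begin{equation}
F_k(\beta)=\operatorname{Im}\big(\bar x_k\langle v_k,\xi z\rangle\big)
=-r_kp_k\sin\beta_k+O(\epsilon),
\label{Fk}
\end{equation}
and the remainder also has gradient $O(\epsilon)$. At the maximum $\cos\beta_k>0$ and $F_k=0$, so
$\beta=O(\epsilon)$.

\emph{Proof of (iii).} Let $\zeta=(u_\alpha^\dagger\xi'u_\alpha-\xi_*+H_\theta)z$. Since
$Qu_\alpha^\dagger=Q$ and $QH_\theta z=0$,
\begin{equation}
Q\zeta=\mathcal L(\xi'-\xi_*)+\epsilon Q\xi_*(u_\alpha x-x)+O(\epsilon|\xi'-\xi_*|).
\label{Qz}
\end{equation}
For $\xi_*=0$ this gives $|\zeta|\ge c|\xi'|$, as required.

Now let $\xi_*=\xi$, and suppose that $|\zeta|<\epsilon^2(|\xi'-\xi|+|\alpha|)$.
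Equation~(\ref{Qz}) gives $|\xi'-\xi|=O(\epsilon|\alpha|)$. In particular $\alpha\ne0$ and
$|\zeta|=O(\epsilon^2|\alpha|)$. The term $H_\theta$ also drops out of
\begin{equation}
\operatorname{Im}\big(\bar x_k\langle v_k,\zeta\rangle\big)
=F_k(\beta+\alpha)-F_k(\beta)+O(|\xi'-\xi|).
\end{equation}
Using Eq.~(\ref{Fk}) and $\beta=O(\epsilon)$, we obtain $\sin\alpha_k=O(\epsilon|\alpha|)$. Each
$\alpha_k$ is thus within $O(\epsilon|\alpha|)$ of $0$ or of $\pm\pi$.

The set $S$ of indices of the second kind is nonempty, since otherwise
$|\alpha|=O(\epsilon|\alpha|)$. We have $u_\alpha x-x=-2\sum_{k\in S}r_kv_k+O(\epsilon)$.
Substitution in Eq.~(\ref{Qz}) gives
\begin{equation}
\xi'=\xi+2\epsilon\sum_{k\in S}r_k\gamma_k+O(\epsilon^2).
\end{equation}
For small $\epsilon$ this contradicts Eq.~(\ref{gap}). Fixing such an $\epsilon$ proves the lemma.
\end{proof}

We next pass from generators to interferometers. In the setting of Lemma~3, let
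$|\xi|,|\xi'|\le\tau$ and $\theta\in[-\pi,\pi]^{h+1}$, and put
\begin{equation}
G=e^{-i\xi_*}u_\alpha^\dagger e^{i\xi'}u_\alpha u_\theta,\qquad
\Delta=|\xi'-\xi_*|+|\xi_*||\alpha| .
\end{equation}
For all sufficiently small $\tau$, with constants independent of $\tau$,
\begin{equation}
\|G-I\|\le C(\Delta+|\theta|),\qquad|(G-I)z|\ge c(\Delta+|\theta|).
\label{grouplevel}
\end{equation}
To see this, let $Y=u_\alpha^\dagger\xi'u_\alpha-\xi_*$, so that $\|Y\|\le C\Delta$. Then
\begin{equation}
Gu_\theta^\dagger-I=i\int_0^1e^{-it\xi_*}\,Y\,e^{it(\xi_*+Y)}\,dt=iY+O(\tau\Delta),
\end{equation}
which gives the first inequality. If $|\theta|\ge C_1\Delta$ for a large constant $C_1$, the
second follows from (ii). Otherwise $|\theta|=O(\Delta)=O(\tau)$. Then
$G-I=i(Y+H_\theta)+O(\tau\Delta)$, and the second inequality follows from (iii).

\subsection{Making the code orthogonal}

Let $n=\lfloor N/24\rfloor$. We apply Lemma~2 on the space of at most $8n$ photons. The indices
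are the pairs $a=(\xi,\theta)\in(\Xi-\Xi)\times\Theta$ other than $(0,0)$, and the involution is
negation. Their number is $s\le CN^{3h+1}$. With $d\alpha$ the uniform probability measure, define
\begin{equation}
T_{\xi,\theta}=\Big(\int\hat u_\alpha^\dagger\,\widehat{e^{i\xi}}\,\hat u_\alpha\,d\alpha\Big)\hat u_\theta,
\qquad
V_{\xi,\theta}=\widehat{e^{-i\xi}}\,\hat u_\theta^\dagger,\qquad
\sigma_{\xi,\theta}=\sigma(n,z),
\end{equation}
where $z$ is given by Lemma~3 for $\xi$. The operator in parentheses commutes with every
$\hat u_\theta$, so $T_{-\xi,-\theta}=T_{\xi,\theta}^\dagger$. Up to errors of at most $e^{-n}$,
\begin{align}
\tr\sigma_{\xi,\theta}T_{\xi',\theta'}
&=\int\Phi\big(u_\alpha^\dagger e^{i\xi'}u_\alpha u_{\theta'}\big)\,d\alpha,
\label{t1}\\
\tr\sigma_{\xi,\theta}V_{\xi,\theta}T_{\xi',\theta'}
&=\int\Phi\big(e^{-i\xi}u_\alpha^\dagger e^{i\xi'}u_\alpha u_{\theta'-\theta}\big)\,d\alpha .
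\label{t2}
\end{align}
By Eq.~(\ref{grouplevel}), Lemma~1 applies to both integrands once $R$ is a small enough
constant. Distinct indices are at least $N^{\delta-1}$ apart, and equally far from $(0,0)$.
Therefore Eq.~(\ref{t1}) is always $O(N^{-\infty})$, and so is Eq.~(\ref{t2}) when
$(\xi',\theta')\ne(\xi,\theta)$.

It remains to bound Eq.~(\ref{t2}) from below when the indices agree. For $\xi=0$ the integral
equals one. For $\xi\ne0$ put $\lambda=n|\xi|$, so that $cN^\delta\le\lambda\le n$. We have
\begin{equation}
G_\alpha=e^{-i\xi}u_\alpha^\dagger e^{i\xi}u_\alpha
=I+i|\xi|\sum_{k=1}^h\alpha_kJ_k+O(|\xi||\alpha|^2),
\end{equation}
with bounded Hermitian matrices
\begin{equation}
J_k=\frac{P_k-e^{-i\xi}P_ke^{i\xi}}{|\xi|}=\frac{i[\xi,P_k]}{|\xi|}+O(\tau).
\end{equation}
Define $j:\C^m\to\R^h$ by $j_k(w)=\langle w,J_kw\rangle$. Property (i) gives $j(z)=O(\tau)$.
Letting $\alpha\to0$ in Eq.~(\ref{grouplevel}) gives $|\sum_k\alpha_kJ_kz|\ge c|\alpha|$. Thus
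the derivative of $j$ at $z$ is onto, with least singular value at least $c$.

We fix $R$ so small that this persists on the support of $\chi$. We then fix $\tau$ so small that,
by the implicit function theorem, $j$ has a zero within $R/4$ of $z$. By the coarea formula, if
$w$ has density $\chi$ then $j(w)$ has a continuous density $p$ with $p(0)\ge c$. All these bounds
are uniform in $\xi$.

Substitute $\alpha=t/\lambda$. For $t$ in any fixed bounded set,
\begin{equation}
\Phi(G_{t/\lambda})=\int\chi(w)\,e^{it\cdot j(w)}\,dw+O(1/\lambda).
\end{equation}
By Lemma~1 and Eq.~(\ref{grouplevel}), the left side is at most $C\min(1,|t|^{-h-1})$ in modulus
throughout the domain of integration. Letting $n\to\infty$ with $\xi$ fixed gives the same bound
for the integral on the right. The contributions from large $t$ are therefore uniformly small,
and Fourier inversion gives
\begin{equation}
\int\Phi(G_\alpha)\,d\alpha=\lambda^{-h}\,[\,p(0)+o(1)\,]
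\end{equation}
as $N\to\infty$, uniformly in $\xi$.

The hypotheses of Lemma~2 thus hold with $\kappa=cn^{-h}$ and $\eta=O(N^{-\infty})$. Taking all
$b_a=0$, we obtain a state that gives every $T_a$ zero expectation. Let $\rho$ be its average
under conjugation by all $\hat u_\theta$, $\theta\in[-\pi,\pi]^{h+1}$. Then $\rho$ commutes with
the first layer, and hence with the total photon number. For distinct codewords in
Eq.~(\ref{code}),
\begin{equation}
f_\rho\big(U_{\xi,\theta}^\dagger U_{\xi',\theta'}\big)
=f_\rho\big(e^{i(\xi'-\xi)}u_{\theta'-\theta}\big)
=\tr\rho\,T_{\xi'-\xi,\theta'-\theta}=0 .
\end{equation}

Finally we include Alice's other $M_A-m$ modes. Let $q'=\lfloor N/(3M_A)\rfloor$, and let $\ket o$
run over their Fock states with fewer than $q'$ photons in each mode. The total $|o|$ is at most
$N/3$. The state $\rho$ also has at most $N/3$ photons, and $M_B\ge m$. By Eq.~(\ref{rank}),
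$\rho$ therefore has a purification $\ket{\phi_o}$ with $N-|o|$ photons, using Bob's modes. Take
\begin{equation}
\ket\psi\propto\sum_o\ket o\ket{\phi_o},
\end{equation}
and let Alice also apply any $q'$-th root of unity to each of these modes.

Her operations preserve $o$, so each overlap is $f_\rho$ times the inner product of two discrete
Fourier vectors. The resulting code is orthogonal and has at least
$cN^{(3h+1)(1-2\delta)+M_A-m}$ elements. If $h=0$, this last step alone, applied to all of Alice's
modes with Bob holding the remaining photons, gives $cN^{M_A}$ elements. Since
$3h+1+M_A-m=M_A+h$ and $\delta$ is arbitrary, Theorem~2 follows.

\section{Discussion}

For $SU(2)$ encodings and $M_B\ge2$, the results separate three tasks that have the same encoding
capacity to leading order. With $N$ photons in total, the first step of Sec.~IV, run with
$n=\lfloor N/16\rfloor$, gives $N^{3-\delta}$ states whose overlaps decay faster than any power of
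$N$. With $N$ transmitted photons on average, Theorem~1 makes that many states exactly orthogonal.
With $N$ photons in total and exact orthogonality, Theorem~3 allows only $O(N^{17/6})$. Thus some
rare bright component is necessary for Theorem~1 in this case. Small numerical overlaps also
need not signal a nearby exact code.

We have not determined the growth of $Z(N)$. Theorem~2 has no matching upper bound, and it
improves on the unassisted exponent only when $\mu\ge3$. Theorem~3 does not cover two-mode codes
with many different determinants.

A heuristic count indicates why the construction of Sec.~V stops where it does. A state of $m$
modes that is invariant under $h$ relative phases has about $N^{2m-1-h}$ parameters, and the code
imposes about $N^{m+h}$ conditions on it. These numbers meet at $h=(m-1)/2$. It is natural to ask
whether $\sqrt{d_Ad_S}$ gives the true exponent of $Z(N)$, but the count does not prove this.

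The results are asymptotic and concern ideal devices. The shared states solve semidefinite
feasibility problems, and we give no way to prepare them with linear optics. Bob needs only one
projective measurement and no memory between signals, but we make no claim that linear optics can
implement that measurement. Linear optical receivers have limitations of their
own~\cite{Calsamiglia,LU,LvL}.

\section{Conclusion}

With a fixed number of modes, at least two on each side, passive encoding reaches the dense coding
capacity to leading order in one use and without error, when the cost is the mean number of
transmitted photons. When the total photon number is fixed and each party has at least three
modes, two layers of phase shifters still beat every group code, and every unassisted code, by a
power of the photon number. For two-mode interferometers of unit determinant at fixed total photon
number, exact orthogonality costs a constant fraction of the encoding capacity whenever Bob has
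at least two modes.

\begin{thebibliography}{99}

\bibitem{BW} C. H. Bennett and S. J. Wiesner, Phys. Rev. Lett. \textbf{69}, 2881 (1992).

\bibitem{SUK} J. A. Smith, D. B. Uskov, and L. Kaplan, \emph{Optimal encoding capacity of a linear
optical quantum channel}, arXiv:1506.07139.

\bibitem{BCMP} O. Bucicovschi, D. Copeland, D. A. Meyer, and J. Pommersheim, \emph{Distinguishing
symmetric quantum oracles and quantum group multiplication}, arXiv:1503.05548.

\bibitem{Korzekwa} K. Korzekwa, Z. Pucha\l a, M. Tomamichel, and K. \.Zyczkowski, \emph{Encoding
classical information into quantum resources}, arXiv:1911.12373.

\bibitem{Hausladen} P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, and W. K. Wootters,
Phys. Rev. A \textbf{54}, 1869 (1996).

\bibitem{Acin} A. Ac\'in, Phys. Rev. Lett. \textbf{87}, 177901 (2001).

\bibitem{CDR} G. Chiribella, G. M. D'Ariano, and M. Roetteler, \emph{Identification of a reversible
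quantum gate: assessing the resources}, arXiv:1306.0719.

\bibitem{Collins} M. J. Collins, J. Group Theory \textbf{10}, 411 (2007).

\bibitem{IKP} A. Iosevich, N. Katz, and S. Pedersen, Math. Res. Lett. \textbf{6}, 251 (1999).

\bibitem{Gowers} W. T. Gowers, Combin. Probab. Comput. \textbf{17}, 363 (2008).

\bibitem{BCL} P. B\"urgisser, F. Cucker, and M. Lotz, Math. Comp. \textbf{77}, 1559 (2008);
arXiv:math/0610270.

\bibitem{DGLL} R. Duan, C. Guo, C.-K. Li, and Y. Li, \emph{Parallel distinguishability of quantum
operations}, in Proc. IEEE Int. Symp. Inf. Theory (2016).

\bibitem{BD} J. Bourgain and S. Dyatlov, Ann. of Math. \textbf{187}, 825 (2018).

\bibitem{Calsamiglia} J. Calsamiglia, \emph{Generalized measurements by linear elements},
arXiv:quant-ph/0108108.

\bibitem{LU} P. Lougovski and D. B. Uskov, Phys. Rev. A \textbf{92}, 022303 (2015).

\bibitem{LvL} P. Laha and P. van Loock, \emph{Auxiliary Schmidt rank as a resource for photonic Bell
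measurements}, arXiv:2606.24591.

\end{thebibliography}
\end{document}
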